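# Stability Scores of Nearly Efficient Mechanisms: Tight Exponents in Downward-Closed Markets of Bounded Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability score of a mechanism counts the coalitions of a given size that can profitably misreport. In the VCG mechanism every coalition of two or more bidders may be able to do so. We show that a vanishing loss of welfare suffices to make almost all small coalitions harmless, even if they know all values and can exchange money.

Fix $d$ and $r\ge2$. For every convex downward-closed market with $n$ bidders and $d$ value parameters per bidder, we construct a truthful mechanism that obtains a $1-O(1/\log n)$ fraction of the optimal welfare. It uses a public random seed, and at each value profile the expected number of coalitions of size $r$ that can gain with side payments is $\tilde O(n^{r-1/2})$. For $d=1$ and without side payments, the expected number of deviating pairs is $\tilde O(n)$. Both bounds are optimal up to logarithmic factors in the worst case over markets. The seed can also be fixed so that only $o(n^r)$ coalitions deviate at every profile. Some bound on the dimension is necessary: for $d=n-1$, a constant fraction of the coalitions may be unavoidable.

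## 1 Introduction

How much collusion must a designer accept in order to allocate resources well? The VCG mechanism maximizes welfare and resists every unilateral deviation, but it is easily manipulated by groups. Mechanisms that resist all groups with side payments are essentially posted prices [9, 13], which carry no welfare guarantee when values are unknown.

Feldman, Meir and Tennenholtz [7] proposed a way to measure the ground between these extremes. Their *stability score* records, for each $r$, how many coalitions of size $r$ have a profitable deviation. In ad auctions with $s$ slots they found $\Theta(s^2)$ deviating pairs under VCG. The lower equilibrium of the generalized second price auction has $\Theta(s^{3/2})$ when values and click-through rates are linear. They also showed that a slight randomization of VCG removes all deviations without side payments.

That repair relies on a special feature of ad auctions: bidders are ordered, and the lowest member of a coalition cannot be helped by the others. It does not extend to general markets, or to bidders who can compensate each other. We therefore ask for the best stability score that is compatible with nearly optimal welfare in an arbitrary downward-closed market.

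### 1.1 Related work

**Collusion with side payments.** Green and Laffont [10] showed that Groves mechanisms are manipulable by coalitions. Schummer [13] showed that on rich domains even resistance to bribes between two agents leaves only degenerate rules.

The closest work to ours is by Goldberg and Hartline [9]. They characterized fully collusion-resistant single-parameter mechanisms. They then used randomly shifted rounding, or *consensus estimates*, to design approximately efficient auctions of identical items that resist all small coalitions with high probability. Our price rounding is their idea. Their guarantee is of a stronger kind than ours, and the proof of Theorem 8(B) shows that it is incompatible with nearly optimal welfare in general markets.

Differential privacy bounds the amount that a small coalition can gain [12], whereas a stability score counts every positive gain. Other approaches use priors [4], ask bidders to declare their coalitions [5], or use predictions of who colludes [3]. We are not aware of an earlier $o(n^r)$ bound for nearly efficient truthful mechanisms in general downward-closed markets, even for $d=1$ and $r=2$.

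**Techniques.** Perturbed and regularized versions of VCG appear in [6, 2]. Mixing in a strictly truthful mechanism is the idea behind the repair in [7]; see also [8]. That the average influence of $n$ independent players is $O(1/\sqrt n)$ is a familiar principle [1]. We use its entropy proof, as in [11].

### 1.2 Our contribution

Sections 3 and 4 construct and analyze a smoothed variant of VCG. Section 5 gives lower bounds for all nearly efficient truthful mechanisms. Table 1 summarizes the results.

| Parameters per bidder | Deviations counted | Upper bound | Lower bound |
|---|---|---|---|
| any fixed $d$ | size $r$, with side payments | $\tilde O(n^{r-1/2})$ | $\Omega(n^{r-1/2})$ |
| $d=1$ | pairs, no side payments | $\tilde O(n)$ | $\Omega(n)$ |
| $d=n-1$ | size $r$, with side payments | $\binom nr$ | $\Omega(n^r)$ |

*Table 1: Expected scores over the seed, in the worst market and profile, for fixed $r\geq 2$. Mechanisms are truthful and individually rational, pay no subsidies, and obtain a $1-o(1)$ fraction of the optimal welfare.*

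The upper bounds need no prior, no bound on values, and no assumption that individual bidders are small. For fixed $d$ and $r$, we also show that one fixed seed gives a score of $O(n^r\log\log n/\log n)$ at all profiles simultaneously. The results are asymptotic in $n$, and we make no claim about running time.

The proofs for Section 3 are in the appendix.

## 2 Preliminaries

**Markets.** There are $n$ bidders, each interested in $d$ services. A *market* is a compact convex set $P\subset\mathbb R_+^{n\times d}$ of feasible allocations that has nonempty interior and is downward closed. Bidder $i$ has values $v_i\in\mathbb R_+^d$, and her utility is $\langle v_i,x_i\rangle$ minus her payment. The optimal welfare is $W(v)=\max_{x\in P}\langle v,x\rangle$.

In discrete problems, $P$ is the set of lotteries over feasible outcomes and bidders are risk neutral. The case $d=1$ includes ad auctions, knapsack auctions, and single-minded combinatorial auctions with known bundles. Larger $d$ allows $d$ known bundles or keywords per bidder.

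We write $P_i$ for the projection of $P$ onto row $i$. The profile $b_{-T}$ is $b$ with the rows in $T$ set to zero, and $(z,b_{-i})$ is $b$ with row $i$ replaced by $z$. Powers of vectors and the product $\circ$ are entrywise.

**Mechanisms.** A mechanism is a Borel map from reports to an allocation in $P$ and payments. It is *truthful* if reporting $v_i$ is a dominant strategy. It is *normalized* if every payment lies between $0$ and the reported value received.

A *seeded mechanism* is a distribution over mechanisms $M_\theta$. The seed $\theta$ is independent of the values and is announced before bidding. Thus deviations may depend on $\theta$, as well as on the whole profile $v$.

**Stability scores.** A joint misreport by a coalition, with all others truthful, is

- a *strict deviation* if every member gains;
- a *deviation* if some member gains and none loses;
- a *transferable deviation* if the sum of the members' utilities increases.

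The numbers of coalitions of size $r$ with such misreports are denoted by $\mathcal{SD}_r(M,v)\le\mathcal D_r(M,v)\le\mathcal{TD}_r(M,v)$. The first two are the scores of [7]. The third allows members to exchange money, though not services.

Hidden constants may depend on $d$ and $r$, but never on $P$ or $v$. The notation $\tilde O$ also hides a power of $\log n$ that depends only on $d$ and $r$.

## 3 A Stable Variant of VCG

**Theorem 1.** *Fix $d\ge1$ and $r\ge2$, and let $n$ be sufficiently large. Every market has a seeded mechanism such that each $M_\theta$ is truthful, normalized, and obtains welfare at least $(1-3/\ln n)W(v)$ at every $v$. Moreover:*

*(A) For every $v$, $\ \mathbb E_\theta\,\mathcal{TD}_r(M_\theta,v)=\tilde O(n^{r-1/2})$.*

*(B) If $d=1$, then for every $v$, $\ \mathbb E_\theta\,\mathcal D_2(M_\theta,v)=\tilde O(n)$.*

*(C) With probability at least $1-2^{-n}$ over $\theta$, $\ \max_v\mathcal{TD}_r(M_\theta,v)=O(n^r\log\log n/\log n)$.*

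The construction has three ingredients. Noise ensures that a small group can move the prices of most other bidders only slightly, relative to the value that the group claims. Raising bids to a power just above $1$ makes large false claims costly. Rounding then turns a slight change of prices into no change at all, with high probability.

### 3.1 Smoothing the welfare

Rescale the services so that each coordinate has maximum $1$ on $P$. Then $P$ contains all unit vectors and $\|b\|_\infty\le W(b)\le\|b\|_1$. Set
$$L=\ln n,\quad \alpha=L^3,\quad \kappa=1/\alpha,\quad p=1+\kappa,\quad \delta=L^{-10},\quad h=\sqrt{1+\delta^d}-1 .$$

Let $w_{i\ell}=\exp(\xi_{i\ell}/\alpha)$, where the $\xi_{i\ell}$ are independent with density $\frac13e^{-t}$ for $t\ge0$ and $\frac13(1-t/2)^{-2}$ for $t<0$. These weights are averaged out and are not part of the seed. Let $X(q)$ be a measurable choice of a maximizer of $\langle q,x\rangle$ over $P$. Define
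$$G(b)=\mathbb E\,W(w\circ b^p),\qquad x^*(b)=\mathbb E\,[w\circ X(w\circ b^p)],$$
$$\Psi_i(b)=G(b)-G(b_{-i}),\qquad c_{i\ell}(b)=b_{i\ell}^p\,x^*_{i\ell}(b),\qquad c_i(b)=\sum_\ell c_{i\ell}(b).$$

**Lemma 2.**

*(a) Multiply one entry of $b$ by $e^s$. The new law of $w\circ b^p$ has density at most $e^{2\alpha|s|}$ with respect to the old one. If $s<0$, the density is also at most $(1+\alpha|s|)^2$. In particular, $G$, $\Psi_i$ and $c_{i\ell}$ change by a factor of at most $e^{2\alpha|s|}$.*

*(b) $G(b)=(1\pm O(L^{-2}))W(b)^p$ and $x^*(b)\in(1+O(L^{-2}))P$. Also $|G(b)-G(b')|\le2\|b^p-b'^p\|_1$.*

*(c) $G$ is a convex nondecreasing function of $b^p$, with subgradient $x^*(b)$. Further,*
$$\sum_i c_i=G,\qquad G(b)-G(b_{-T})\le\sum_{j\in T}c_j(b),\qquad \Psi_i\le c_i\le O(\alpha)\Psi_i .$$

### 3.2 The menus

Let $\bar b$ be $b$ with every positive entry rounded down to an integer power of $1+h$. The seed consists of independent uniform $\theta_1,\dots,\theta_n\in[0,1)$. The *price grid* of bidder $i$ is $\{(1+h)^{m+\theta_i}:m\in\mathbb Z\}$, and $\lceil\cdot\rceil_i$ rounds up to it.

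Given reports $b$, let $\sigma=G(\bar b_{-i})^{1/p}$. If $\sigma>0$, put
$$\rho=\frac{\delta\sigma}{n},\qquad U(z)=\frac{\Psi_i(z,\bar b_{-i})}{p\,\sigma^\kappa},\qquad f_y(z)=\langle z,y\rangle-U(z),\qquad \pi(y)=\sup_{z\ge0}f_y(z).$$
The function $\pi$ is a smoothed VCG price. It is finite, nonnegative and nondecreasing. We write $\sigma_i^b$, $U_i^b$ and so on when the bidder or the reports need to be named.

Bidder $i$ is offered the following options.

- The *empty option*: nothing, for free.
- If $\sigma>0$, an *ordinary option* for each nonzero $y\in(1+\frac1{3L})P_i$ whose nonzero entries are integer powers of $1+h$. If $y$ has $k$ nonzero entries, it gives the allocation $(1-\frac1L)(1+\delta^k)y$ at the price $(1-\frac1L)\lceil\pi(y)+\rho\rceil_i$.
- A *buy-out*: any allocation in $P_i$ at the price $n^3\sigma$.

The mechanism $M^0_\theta$ gives each bidder her best option according to $b_i$. Ties are broken in favor of the empty option, and otherwise lexicographically by allocation.

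Let $(1-\frac1L)\hat U(z)$ be the best utility of type $z$ among the empty and ordinary options. Call $z$ *moderate* if $\|z\|_\infty\le n^4\sigma$. Ordinary allocations lie in $(1-\frac1{2L})P_i$. Hence, if $\sigma>0$, a bidder who does not buy out has $\|b_i\|_\infty\le 2Ln^3\sigma$, and her report is moderate.

**Lemma 3.** *Let $\sigma>0$. Best options exist, and the following hold.*

*(a) $\hat U(z)\le U((1+\delta)z)$ for all $z$, and $\hat U(z)\ge U(z)-\rho$ for moderate $z$.*

*(b) Let $z$ be moderate, and let the ordinary option $y$ attain $\hat U(z)$. Put $Y=\langle z,y\rangle$ and $\gamma=\pi(y)-f_y(z)$. Then $(1+\delta)Y\ge\max\{\rho,U(z)\}$ and $\gamma\le\delta Y$. Whenever $y_\ell>0$,*
$$z_\ell y_\ell\ge\delta^{d-1}Y/2\qquad\text{and}\qquad\gamma\le2\delta z_\ell y_\ell .$$

*(c) If one of $z_\ell,z'_\ell$ is at least $e^\kappa$ times the other, then for all $y\geq 0$,*
$$\pi(y)\ge\tfrac12\big(f_y(z)+f_y(z')\big)+\tfrac1{10}\kappa^3y_\ell\max\{z_\ell,z'_\ell\}.$$

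*(d) If a bidder of type $v_i$ reports $b_i$ and does not buy out, then her utility divided by $1-\frac1L$ is at most*
$$O(U(v_i))+\rho-\tfrac{\kappa}{4}U(b_i).$$

**Proposition 4.** *For every $\theta$, the mechanism $M^0_\theta$ is feasible, truthful and normalized. Its welfare is at least $(1-1/L-O(L^{-2}))W(v)$.*

Finally, let $\varphi(t)=t/(nd(1+t))$. Let $M^1$ allocate $\varphi(b_{i\ell})$ of each service and charge $\int_0^{b_{i\ell}}t\varphi'(t)\,dt$ for it. This is feasible, since $P$ is convex and contains the unit vectors. In $M^1$ a bidder's utility depends only on her own report, and every lie strictly lowers it. The mechanism of Theorem 1 is
$$M_\theta=(1-1/L)M^0_\theta+(1/L)M^1 .$$

It is truthful and normalized, and has the claimed welfare. A transferable deviation in $M_\theta$ is also one in $M^0_\theta$. In a deviation of a pair in $M_\theta$ both members must lie, and so both must strictly gain in $M^0_\theta$. Therefore
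$$\mathcal{TD}_r(M_\theta,v)\le\mathcal{TD}_r(M^0_\theta,v),\qquad \mathcal D_2(M_\theta,v)\le\mathcal{SD}_2(M^0_\theta,v).$$

## 4 Counting Deviations

In this section we bound the scores of $M_\theta^0$. No coalition gains at $v=0$. Multiplying all reports by a power of $1+h$ multiplies all prices by the same factor. We may thus assume that $1\le G(\bar v)<2$, so that all entries of $v$ are at most $3$. Define
$$a_i=\frac1n+c_i(\bar v),\qquad a_T=\sum_{j\in T}a_j,\qquad Z_i=\{z:0\le z\le e^{2\kappa}\bar v_i\}.$$
Then $\sum_i a_i\le3$ and $e^\kappa v_i\in Z_i$.

### 4.1 A small group influences few bidders

For a set $T$ and a rounded report $\beta$ of its members, let $m(\beta)=G(\beta,\bar v_{-T})-G(\bar v_{-T})$.

**Lemma 5.** *For every $T$ of size $r-1$ there are numbers $\eta(i,T)\ge a_i$, for $i\notin T$, with $\sum_i\eta(i,T)^2=\tilde O(1)$ and the following property. For $R=T\cup\{i\}$, every rounded $\beta$ and every $z\in Z_i$,*
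$$\big|\Psi_i(z,\beta,\bar v_{-R})-\Psi_i(z,\bar v_{-R})\big|\le\eta(i,T)\,m(\beta)+n^{-3}.\tag{1}$$

*Proof.* Let $\mathcal B$ be the set of rounded reports of $T$ whose nonzero entries lie in $[n^{-6},n^2]$. Then $|\mathcal B|=\tilde O(1)$. Fix $\beta\in\mathcal B$ and consider
$$F=W\big(w\circ(\beta,\bar v_{-T})^p\big)-W\big(w\circ\bar v_{-T}^{\,p}\big)\ge0 .$$
Its mean is $m=m(\beta)$, and $\mathbb EF^2=O(n^5)$. Put $D_i=\mathbb E\,\big|\mathbb E[F\mid w_i]-m\big|\le2m$.

Suppose that $m\ge n^{-4}$. Let $\nu$ be the law of $w$, and let $\nu'$ have density $F/m$ with respect to $\nu$. The marginals of $\nu'$ and $\nu$ on row $i$ are at $L_1$ distance $D_i/m$. We apply Pinsker's inequality, superadditivity of relative entropy with respect to a product measure, and Jensen's inequality:
$$\sum_{i\notin T}(D_i/m)^2\le2\,\mathrm{KL}(\nu'\|\nu)\le2\ln\frac{\mathbb EF^2}{m^2}=O(L).\tag{2}$$

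For any $\beta\in\mathcal B$, let $A(z)=G(z,\beta,\bar v_{-R})-G(z,\bar v_{-R})$. The left side of (1) is $|A(z)-A(0)|$. If $z\in Z_i$ and $z\ge n^{-6}\bar v_i$, then $A(z)$ is the mean of $F$ under a changed law of $w_i$. By Lemma 2(a), this law has density at most some $\Lambda=\tilde O(1)$, so $|A(z)-m|\le\Lambda D_i$. Any other $z\in Z_i$, including $0$, can be raised into this range while changing $A$ by $O(n^{-6})$. Hence
$$|A(z)-A(0)|\le2\Lambda D_i+O(n^{-6}).$$

Define $\eta(i,T)$ as $a_i$ plus the sum of $2\Lambda D_i/m$ over all $\beta\in\mathcal B$ with $m(\beta)\ge n^{-4}$. The bound on the sum of squares follows from (2). For every $\beta\in\mathcal B$ we obtain (1) with the smaller additive term $\tilde O(n^{-4})$.

It remains to treat $\beta\notin\mathcal B$. If an entry exceeds $n^2$, then $\eta(i,T)m(\beta)=\Omega(n)$, while the left side of (1) is $O(1)$. Otherwise, replace the entries below $n^{-6}$ by zero. This changes the left side by $O(n^{-6})$ and does not increase $m$. ∎

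Given a coalition $R$ of size $r$, write $\eta_i=\eta(i,R\setminus i)$. Call $R$ *typical* if $\eta_i\le\delta^{d+4}$ for all $i\in R$. By Lemma 5, **only $\tilde O(n^{r-1})$ coalitions are not typical.**

A typical coalition has $G(\bar v_{-R})\ge1-a_R\ge\frac12$. Thus its members have $\sigma_i\ge\frac12$ whatever they report. Since $\Psi_i=\Omega(\kappa c_i)$ and $\delta=o(\kappa)$, they also satisfy
$$U_i^v(v_i)+\rho_i^v\ge\delta a_i/2.\tag{3}$$

### 4.2 Large lies do not pay

Let $b$ differ from $v$ only on $R$. For $i\in R$, put $m_i=m(\bar b_{R\setminus i})$ and
$$\Delta_i=\max_{z\in Z_i}|U_i^b(z)-U_i^v(z)|+|\rho_i^b-\rho_i^v| .$$

**Lemma 6.** *Let $R$ be typical.*

*(a) $\Delta_i=O\big(\eta_i(m_i+a_{R\setminus i})\big)$ for all $i\in R$.*

*(b) If the total utility of $R$ at $b$ is nonnegative, then no member buys out, and $\Delta_i=O(\alpha^2\eta_ia_R)$ for all $i\in R$.*

*Proof.* (a) Let $T=R\setminus i$. Apply (1) to $\bar b_T$ and to $\bar v_T$. Since $m(\bar v_T)\le a_T$ and $\eta_ia_T\ge n^{-2}$,
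$$|\Psi_i(z,\bar b_{-i})-\Psi_i(z,\bar v_{-i})|=O(\eta_i(m_i+a_T))\quad\text{for } z\in Z_i.\tag{4}$$
Let $e_i=G(\bar b_{-i})-G(\bar v_{-R})$. Taking $z=\bar v_i$ in (1) gives
$$|m_i-e_i|\le m_i/2+n^{-3}.\tag{5}$$
The same holds at $b=v$. Hence the values of $\sigma_i^p$ at $b$ and at $v$ differ by $O(m_i+a_T)$. Both $\sigma$ and $\sigma^{-\kappa}$ are $O(1)$-Lipschitz functions of $\sigma^p$ on $[\frac12,\infty)$. By Lemma 2, $\Psi_i(z,\bar v_{-i})=O(a_i)$ on $Z_i$. As $1/n\le a_i\le\eta_i$, the claim follows from (4).

(b) A buy-out costs at least $n^3/2$, while the total value of $R$ is $O(1)$. Thus no member buys out, and all their reports are moderate. It follows that $\sigma_j^b\le G(\bar b)^{1/p}=O(n^4\sigma_j^b)$ for $j\in R$. So each $(\sigma_j^b)^\kappa$ is within a factor $2$ of $G(\bar b)^{\kappa/p}$. Summing Lemma 3(d) over $R$ and multiplying by this quantity gives
$$\kappa\sum_{j\in R}\Psi_j(\bar b)=O\Big(\sum_{j\in R}\Psi_j(v_j,\bar b_{-j})+\frac{G(\bar b)}n\Big).$$

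Let $E=G(\bar b)-G(\bar v_{-R})$. Lemma 2(c) gives $E\le O(\alpha)\sum_{j\in R}\Psi_j(\bar b)$. Since $e_j\le E$, (5) gives $m_j\le2E+2n^{-3}$. Using (4) and $G(\bar b)\le2+E$, we get
$$E\le O(\alpha^2)\big(a_R+\delta^{d+4}E+E/n\big).$$
The coefficient of $E$ on the right is $o(1)$. Therefore $E$ and all $m_j$ are $O(\alpha^2a_R)$, and (a) completes the proof. ∎

### 4.3 Small changes are rounded away

Let $\mathcal Y$ be the set of nonzero vectors in $\mathbb R^d_+$ whose nonzero entries are powers of $1+h$ in $[n^{-2},2]$. For a bidder with $\sigma_i^v>0$, define the *critical prices*
$$t_i(y)=\rho_i^v+\max_{z\in Z_i}\big(\langle z,y\rangle-U_i^v(z)\big),\qquad y\in\mathcal Y .$$
They depend only on $\bar v$. Call $i$ *$\varepsilon$-fragile* if $|\ln(t/g)|\le\varepsilon$ for some critical price $t$ and some point $g$ of her price grid. For fixed $v$, this event depends only on $\theta_i$. Its probability is at most $2\varepsilon|\mathcal Y|/\ln(1+h)=\tilde O(\varepsilon)$.

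**Lemma 7.** *Let $R$ be typical, let $i\in R$, and let $b$ differ from $v$ only on $R$. If $\hat U_i^b(v_i)>\hat U_i^v(v_i)$, then $i$ is $\Delta_i/(\delta^3a_i)$-fragile.*

*Proof.* Since $\ln(1+h)\le\delta^d$, bidder $i$ is always $\delta^d$-fragile. So assume $\Delta_i\le\delta^{d+3}a_i$.

Let $y$ be an ordinary option attaining $\hat U_i^b(v_i)>0$, and take $Y,\gamma$ from Lemma 3(b). That lemma and (3) give $Y\ge\delta a_i/5$. Hence $v_{i\ell}y_\ell\ge\delta^da_i/10$ on the support of $y$. In particular, $y\in\mathcal Y$.

We first show that the price of $y$ at $v$ is determined inside $Z_i$. Let $z^0$ be $v_i$ restricted to the support of $y$, so that $\pi^b(y)\le f_y^b(z^0)+\gamma$. Consider the box $B=\{0\le z\le e^\kappa z^0\}\subseteq Z_i$. Suppose that $z\in B$ has $z_\ell=e^\kappa z^0_\ell$ for some $\ell$ in the support. By Lemma 3(b,c) and $\kappa^3=L\delta$,
$$f_y^b(z)\le f_y^b(z^0)+\Big(4\delta-\frac{\kappa^3}5\Big)v_{i\ell}y_\ell<f_y^b(z^0)-2\Delta_i .$$
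Thus $f_y^v(z)<f_y^v(z^0)$ on all these faces of $B$. The function $f_y^v$ is concave, and is nonincreasing in the coordinates outside the support. Its supremum is therefore attained in $B$.

Writing $t'=\pi^b(y)+\rho^b$, we conclude that
$$\pi^v(y)+\rho^v=t_i(y)\le t'+\Delta_i .$$
The option $y$ is offered at both profiles, so by assumption it is strictly cheaper at $b$. Hence a grid point $g$ satisfies $t'\le g<t_i(y)$.

Finally, $U^b$ is convex in $z^p$ and vanishes at $0$. Thus $U^b(v_i/2)\le2^{-p}U^b(v_i)\le2^{-p}(1+\delta)Y$, and
$$t'\ge f_y^b(v_i/2)\ge\kappa Y/4\ge\delta^3a_i .$$
So $\ln(t_i(y)/g)\le\Delta_i/t'\le\Delta_i/(\delta^3a_i)$. ∎

### 4.4 Proof of Theorem 1

*Proof of (A).* Suppose that a typical $R$ has a transferable deviation $b$. Its total utility is positive, so no member buys out. Some member $i$ gains, and she must have $\hat U_i^b(v_i)>\hat U_i^v(v_i)$. By Lemmas 6 and 7 she is $\varepsilon(i,R)$-fragile, where
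$$\varepsilon(i,R)=C\alpha^2\delta^{-3}\,\eta(i,R\setminus i)\,\frac{a_R}{a_i}$$
for a constant $C$. This quantity depends on neither $b$ nor $\theta$.

We have $a_R/a_i\le1+na_{R\setminus i}$. By Cauchy–Schwarz, $\sum_i\eta(i,T)=\tilde O(\sqrt n)$. Therefore
$$\sum_R\sum_{i\in R}\varepsilon(i,R)\le\tilde O(\sqrt n)\sum_{|T|=r-1}(1+na_T)=\tilde O(n^{r-1/2}).\tag{6}$$
A union bound within each coalition, together with the $\tilde O(n^{r-1})$ atypical coalitions, gives (A). ∎

*Proof of (B).* Let $d=1$. Suppose that a typical pair $\{i,j\}$ with $a_i\ge a_j$ has a strict deviation $b$. Lemma 7 now applies to both members. As above, $j$ is $\tilde O(\eta_ja_i/a_j)$-fragile. We show that $i$ is $\tilde O(\eta_ia_j/a_i)$-fragile.

Lemma 6(b) gives $\Delta_i\le\delta^4a_i$. Let $y$ be the ordinary option that $i$ receives at $b$. She gains, so by Lemma 3(a),
$$(1+\delta)v_iy-\pi^b(y)-\rho^b>\hat U^v(v_i)\ge\max\{0,\ U^b(v_i)-\rho^b-\Delta_i\}.$$
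With (3) this implies $v_iy\ge\delta a_i/5$, and then $f_y^b(v_i)\ge\pi^b(y)-2\delta v_iy$. Lemma 3(b) gives $f_y^b(b_i)\ge\pi^b(y)-\delta b_iy$. By Lemma 3(c), $b_i$ is within a factor $e^\kappa$ of $v_i$.

Bidder $j$ has positive utility, so Lemma 3(d) gives
$$\Psi_j(\bar b)\le O(\alpha)\big(\Psi_j(v_j,\bar b_{-j})+G(\bar b_{-j})/n\big).$$
By Lemma 2(a), replacing $\bar b_i$ with $\bar v_i$ changes both sides by constant factors. Hence $m_i=\Psi_j(\bar b_j,\bar v_{-j})=O(\alpha a_j)$. Lemmas 6(a) and 7 give the claimed fragility of $i$.

Since $\theta_i$ and $\theta_j$ are independent, the pair deviates with probability $\tilde O(\eta_i\eta_j)\le\tilde O(\eta_i^2+\eta_j^2)$. By Lemma 5 these terms sum to $\tilde O(n)$. There are also $\tilde O(n)$ atypical pairs. ∎

*Proof of (C).* Among profiles with $1\le G(\bar v)<2$, put two in the same class if their rounded versions agree after all entries below $n^{-6}$ are set to zero. There are $\exp(O(n\ln L))$ classes. Choose a representative of each.

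At a representative, bidders are $n^{-1/5}$-fragile independently, each with probability at most $n^{-1/6}$. The probability that at least $K$ of them are fragile is at most $2^nn^{-K/6}$. So for a suitable $K=O(n\ln L/L)$, with probability at least $1-2^{-n}$ every representative has fewer than $K$ such bidders. Fix a seed with this property.

Take any $v$ and a bidder with $G(\bar v_{-i})\ge\frac12$. Every member of a typical coalition is such a bidder. By Lemma 2(b), her critical prices at $v$ and at its representative differ by $O(n^{-5})$, and they are $\Omega(\delta/n)$. Thus fewer than $K$ such bidders are $n^{-1/4}$-fragile at $v$.

By the proof of (A), a deviating coalition is atypical, or contains one of these bidders, or has a member with $\varepsilon(i,R)>n^{-1/4}$. By (6), the total number is at most $\tilde O(n^{r-1})+Kn^{r-1}+\tilde O(n^{r-1/4})$. ∎

## 5 Unavoidable Deviations

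Call a seeded mechanism *$c$-efficient* if each $M_\theta$ is truthful and the expected welfare is at least $cW(v)$ at every $v$.

**Theorem 8.** *There is an absolute constant $\varepsilon_0>0$ such that the following hold for fixed $r\ge2$ and sufficiently large $n$.*

*(A) There is a market with $d=1$ in which every $(1-\varepsilon_0)$-efficient mechanism has a profile with $\mathbb E_\theta\,\mathcal{TD}_r=\Omega(n^{r-1/2})$.*

*(B) There is a market with $d=1$ in which every normalized $(1-\varepsilon_0)$-efficient mechanism has a profile with $\mathbb E_\theta\,\mathcal{SD}_2=\Omega(n)$.*

*(C) There is a market with $d=n-1$ in which, for each fixed $\varepsilon>0$, every $(\frac67+\varepsilon)$-efficient mechanism has a profile with $\mathbb E_\theta\,\mathcal{TD}_r=\Omega(n^r)$. The constant depends only on $r$ and $\varepsilon$.*

Part (A) extends to any $d$ by adding services of value zero. In each part we bound the average score over a distribution of profiles.

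### 5.1 Dependence creates deviations

The next lemma is a quantitative form of the impossibility results in [13, 9]. Suppose that $N$ of the bidders have independent values uniform on $[1,3]$, any others have value zero, and all allocations lie in $[0,1]$. For $0<\zeta<1$, let $S,S'$ be independent and uniform on $[1,1+\zeta]$ and $[3-\zeta,3]$, respectively. Put $\chi(s)=\Pr[S\le s\le S']$.

**Lemma 9.** *For every ordered pair $i\ne j$ of the $N$ bidders, choose services $\ell,\ell'$ and let $I_{ij}=\mathbb E[x_{i\ell}\,\chi(v_{i\ell})(v_{j\ell'}-2)]$. In every seeded truthful mechanism,*
$$\mathbb E\,\mathcal{TD}_r=\Omega\Big(\zeta N^{r-2}\sum_{i\ne j}|I_{ij}|\Big),$$
*where $N>r$ and the constant depends only on $r$.*

*Proof.* Let $Q$ consist of $i$, $j$ and $r-1$ more of the $N$ bidders. Call a profile *bad* if some coalition $Q\setminus k$, with $k\in Q\setminus j$, has a transferable deviation there. Fix the seed and all values except $s=v_{i\ell}$ and $t=v_{j\ell'}$. Let $\mu(s)$ be the Lebesgue measure of the set of bad $t\in[1,3]$.

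Fix $s$ as well. Let $V_k(t)$ be the truthful utility of bidder $k$, and let $g_k=\sum_{k'\in Q\setminus\{j,k\}}V_{k'}$. If $t$ is good, then $Q\setminus k$ does not gain when $j$ reports $t'$ instead:
$$g_k(t')+V_j(t')+(t-t')x_{j\ell'}(t')\le g_k(t)+V_j(t).$$
Truthfulness gives $V_j(t')\ge V_j(t)+(t'-t)x_{j\ell'}(t)$, and makes $x_{j\ell'}$ nondecreasing in $t$. So for good $t,t'$,
$$|g_k(t')-g_k(t)|\le(t'-t)\big(x_{j\ell'}(t')-x_{j\ell'}(t)\big).$$

Any two good points are joined by an increasing chain of good points whose gaps exceed $\mu(s)$ by arbitrarily little. Summing along the chain shows that $g_k$ varies by at most $\mu(s)$ on the good set. Since $V_i=\frac1{r-1}\sum_{k\in Q\setminus j}g_k-g_i$, the utility $V_i$ varies there by at most $3\mu(s)$.

For $s<s'$, the envelope formula gives
$$J(t):=\int_s^{s'}x_{i\ell}(z,t)\,dz=V_i(s',t)-V_i(s,t)\in[0,2].$$
Outside a set of measure $\mu(s)+\mu(s')$, this function varies by at most $3(\mu(s)+\mu(s'))$. Hence $|\int_1^3J(t)(t-2)\,dt|=O(\mu(s)+\mu(s'))$. Average over $(s,s')=(S,S')$, the other values and the seed. We obtain $|I_{ij}|=O(\Pr[\text{bad}]/\zeta)$.

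Finally, average over $i$, $j$ and $Q$. All coalitions of size $r$ among the $N$ bidders occur equally often, so the average of $\Pr[\text{bad}]$ is at most $r\,\mathbb E\,\mathcal{TD}_r/\binom Nr$. ∎

### 5.2 Proof of Theorem 8

*Proof of (A).* Let $N=4^k\in(n/4,n]$. The other bidders are unconstrained in $[0,1]$ and have value zero. Let $H=(J_4-2I_4)^{\otimes k}/\sqrt N$, where $J_4$ is the all-ones matrix. Then $H$ is symmetric, has entries $\pm N^{-1/2}$, and satisfies $H^2=I$ and $H\mathbf 1=\mathbf 1$. Its $+1$ eigenspace $E_+$ has dimension at most $(N+\sqrt N)/2\le2N/3$. The market is the downward closure of
$$\{\tfrac12\mathbf 1+y:\ Hy=-y,\ \|y\|_\infty\le\tfrac12\}.$$

Let $v=2\cdot\mathbf 1+u$, with $u$ uniform on $[-1,1]^N$. Every $y$ above is orthogonal to $\mathbf 1$, so by duality
$$W(v)=\tfrac12\textstyle\sum_iv_i+\tfrac12\operatorname{dist}_{\ell_1}(u,E_+).$$
For $0<c<1$, the $\ell_1$ ball of radius $2N$ in $E_+$ is covered by $(5/c)^{2N/3}$ balls of radius $cN$. An $\ell_1$ ball of radius $2cN$ in $\mathbb R^N$ has volume $(4cN)^N/N!$, so it contains $u$ with probability at most $(2ec)^N$. For a small absolute constant $c$, the distance therefore exceeds $cN$ with probability at least $\frac12$.

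The allocation $x$ of the mechanism is dominated by a point $z=\frac12\mathbf 1+y$ of the displayed set. The expected welfare loss is at most $3\varepsilon_0N$, and all $v_i\ge1$. Hence
$$\mathbb E\langle u,y\rangle\ge(c/4-3\varepsilon_0)N,\qquad\mathbb E\|z-x\|_2^2\le3\varepsilon_0N .$$
Let $\tilde x_i=\chi(v_i)x_i$, so that $\mathbb E\|x-\tilde x\|_2^2\le\zeta N$. We have $-\mathbb E\langle Hu,z\rangle=\mathbb E\langle u,y\rangle$ and $\|Hu\|_2\le\sqrt N$. For sufficiently small constants $\varepsilon_0$ and $\zeta$, Cauchy–Schwarz gives
$$-\mathbb E\langle Hu,\tilde x\rangle\ge\big(c/4-3\varepsilon_0-\sqrt{3\varepsilon_0}-\sqrt\zeta\big)N\ge cN/8 .$$
The left side is at most $N^{-1/2}(N+\sum_{i\ne j}|I_{ij}|)$. Thus $\sum_{i\ne j}|I_{ij}|=\Omega(N^{3/2})$, and Lemma 9 applies. ∎

*Proof of (B).* Form $\lfloor n/2\rfloor$ disjoint pairs, each with the constraint $x_i^2+x_j^2\le1$. Draw their values uniformly from $[0,1]$, and give a leftover bidder value zero. At least half of the pairs have expected welfare loss at most $3\varepsilon_0$. Fix such a pair, and let $v$ and $x$ denote its values and allocation.

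With Euclidean norms,
$$\big\|x-v/\|v\|\big\|^2\le2\big(\|v\|-\langle v,x\rangle\big)/\|v\| .$$
As $\mathbb E[1/\|v\|]<\infty$, Cauchy–Schwarz gives $\mathbb E\big\|x-v/\|v\|\big\|=O(\sqrt{\varepsilon_0})$. In a normalized truthful mechanism, $i$ pays $v_ix_i-\int_0^{v_i}x_i$. Her payment is therefore within $O(\sqrt{\varepsilon_0})$, in mean absolute value, of $v_j-v_j^2/\|v\|$.

This last expression is homogeneous of degree one and exceeds $1/20$ on $[\frac12,1]^2$. Condition on $v$ lying in this square. If $\varepsilon_0$ is small, then by Markov's inequality, with probability at least $\frac12$ all allocations and payments at both $v$ and $v/2$ are within $1/200$ of the above formulas. In that event, the joint report $v/2$ gives each member a gain of at least $1/40-4/200>0$. So the pair has a strict deviation with probability at least $1/8$. ∎

*Proof of (C).* For each pair $\{i,j\}$ there is one item that only $i$ and $j$ want, so $x_{ij}+x_{ji}\le1$. Let the values $v_{ij}=2+u_{ij}$ be independent and uniform on $[1,3]$. The expected optimal welfare is $7/3$ per item.

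If $\omega_{ij}$ is the welfare that the mechanism obtains from this item, then
$$x_{ij}u_{ji}+x_{ji}u_{ij}+\omega_{ij}=(x_{ij}+x_{ji})(2+u_{ij}+u_{ji})\le2+u_{ij}+u_{ji}.$$
Taking expectations and summing gives $\sum_{i\ne j}\mathbb E[x_{ij}u_{ji}]\le-\frac73\varepsilon\binom n2$. Inserting the factor $\chi(v_{ij})$ changes each term by at most $\zeta$. With $\zeta=\varepsilon/2$ we get $\sum_{i\ne j}|I_{ij}|\ge\varepsilon\binom n2$, and Lemma 9 applies. ∎

## 6 Discussion and future work

**Efficiency and stability.** Exact efficiency can force the worst possible score. For example, let $P$ be the nonnegative part of the Euclidean unit ball, with $d=1$ and equal positive values. In VCG, every coalition of two or more bidders gains by shading its bids slightly: each member gains to first order from the others' lies and loses only to second order from her own. Theorem 1 shows that, in bounded dimension, a vanishing loss of welfare protects against almost all coalitions of any fixed size. For single-parameter bidders, side payments raise the optimal exponent for pairs from $1$ to $3/2$.

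**Open questions.** For a fixed seed and the worst profile, our bounds leave a gap between $n^{r-1/2}$ and $n^r\log\log n/\log n$. We do not know how fast $d$ or $r$ may grow while the fraction of deviating coalitions still vanishes. Finally, the logarithmic factors in our construction are large, and practical versions for specific markets would be of interest.

## Appendix: Proofs of Section 3

### Proof of Lemma 2

(a) Multiplying an entry by $e^s$ amounts to shifting its $\xi$ by $p\alpha s$. The logarithm of the density $\phi$ of $\xi$ is $1$-Lipschitz, which gives the first bound.

For the second, we check that $\phi(t+u)/\phi(t)\le(1+u/2)^2$ for $u\ge0$. The ratio is at most $1$ if $t\ge0$. It is at most $(1+|t|/2)^2$ if $-u\le t<0$. For $t<-u$ it equals $\big(\frac{2+|t|}{2+|t|-u}\big)^2$. Each of these is at most $(1+u/2)^2$.

Finally, $G$, $\Psi_i$ and $c_{i\ell}$ are means of nonnegative functions of $w\circ b^p$.

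(b) Since $\mathbb Ew_{i\ell}^{\alpha/2}\le2$, we have $\mathbb E\|w\|_\infty\le(2nd)^{2/\alpha}=1+O(L^{-2})$. Also
$$\mathbb Ew_{i\ell}\ge1-\mathbb E\min\{1,|\xi|/\alpha\}=1-O(\ln\alpha/\alpha).$$
By monotonicity and Jensen's inequality, $G(b)=(1\pm O(L^{-2}))W(b^p)$.

Next, $W(b^p)\le\|b\|_\infty^\kappa W(b)\le W(b)^p$. Entries below $W(b)/(dn^2)$ contribute at most $W(b)/n$ to the optimum, so $W(b^p)\ge(dn^2)^{-\kappa}(1-1/n)W(b)^p$. This proves the first claim.

As $P$ is convex and downward closed, $x^*(b)\in\mathbb E\|w\|_\infty\cdot P$. The last claim holds because $W$ is $1$-Lipschitz in $\ell_1$ and $\mathbb Ew_{i\ell}\le2$.

(c) We have $W(q')\ge\langle q',X(q)\rangle$, with equality at $q'=q$. Taking means gives $\sum_ic_i=G$ and
$$G(b')\ge G(b)+\langle x^*(b),b'^p-b^p\rangle .$$
The choice $b'=b_{-T}$ gives the bound for $T$, and in particular $\Psi_i\le c_i$. The choice $b'=(e^\kappa b_i,b_{-i})$ and part (a) give $\kappa c_i(b)\le\Psi_i(b')\le e^{2d}\Psi_i(b)$. ∎

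### Proof of Lemma 3

We omit the common factor $1-1/L$. By Lemma 2, $U$ is a convex nondecreasing function of $z^p$ with $U(0)=0$. It is thus also convex in $z$, with subgradient
$$y^*(z)=(z/\sigma)^\kappa\circ x_i^*(z,\bar b_{-i}),\qquad\text{where}\quad z_\ell\,y^*_\ell(z)=c_{i\ell}(z,\bar b_{-i})/\sigma^\kappa.\tag{7}$$

Consider an ordinary option $y$ with $k$ nonzero entries, and let $Y=\langle z,y\rangle$. If $y_\ell>0$ and $z_\ell y_\ell<\delta^{k-1}Y/2$, then $k\ge2$. Deleting this entry does not raise the price. It strictly raises the value, because $(1+\delta^{k-1})(1-\delta^{k-1}/2)>1+\delta^k$. Also, nonnegative utility requires $(1+\delta)Y\ge\rho$. Only finitely many ordinary options pass both tests, so a best option exists.

(a) The upper bound follows from $(1+\delta)\langle z,y\rangle-\pi(y)\le U((1+\delta)z)$.

For moderate $z$, Lemma 2(b) gives $y^*=y^*(z)\in(1+O(L^{-2}))P_i$. If $y^*=0$ then $U(z)=0$ and we are done. Otherwise, round its positive entries down to powers of $1+h$. The resulting option is offered, and its utility is at least
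$$\frac{1+\delta^d}{1+h}\langle z,y^*\rangle-(1+h)(\pi(y^*)+\rho)=(1+h)(U(z)-\rho).$$
Together with $\hat U\ge0$, this gives the lower bound.

(b) By (a),
$$(1+\delta^k)Y-\pi(y)-\rho\ge\hat U(z)\ge\max\{0,U(z)-\rho\}.$$
This gives the lower bound on $Y$, and $\gamma\le\delta^kY$. The remaining claims follow from $z_\ell y_\ell\ge\delta^{k-1}Y/2$.

(c) Let $\tilde z=((z^p+z'^p)/2)^{1/p}$. Then $U(\tilde z)\le\frac12(U(z)+U(z'))$ and $\tilde z\ge\frac12(z+z')$. The function $((1+t^p)/2)^{1/p}-(1+t)/2$ is convex with minimum $0$ at $t=1$, so it decreases on $[0,1]$. Its second derivative on $[e^{-\kappa},1]$ is $(1+o(1))\kappa/4$, so its value at $e^{-\kappa}$ is $(1+o(1))\kappa^3/8$. Hence
$$\tilde z_\ell\ge\tfrac12(z_\ell+z'_\ell)+\tfrac1{10}\kappa^3\max\{z_\ell,z'_\ell\}.$$
Now use $\pi(y)\ge f_y(\tilde z)$.

(d) Let $z=\frac12(b_i+v_i)$. The utility of the chosen option is affine in the type, and $b_i$ is moderate. By (a), its utility to type $v_i$ is at most
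$$2\hat U(z)-\hat U(b_i)\le2U((1+\delta)z)-U(b_i)+\rho .$$
Writing $z=\frac34\cdot\frac23b_i+\frac14\cdot2v_i$ gives $z^p\le\frac12(\frac23)^\kappa b_i^p+\frac12(2^\kappa v_i)^p$. Therefore
$$2U(z)\le(\tfrac23)^\kappa U(b_i)+U(2^\kappa v_i).$$
By Lemma 2(a), $U(2^\kappa v_i)\le4^dU(v_i)$ and $U((1+\delta)z)\le(1+O(\alpha\delta))U(z)$. The claim follows since $(\frac23)^\kappa\le1-\kappa/3$ and $\alpha\delta=o(\kappa)$. ∎

### Proof of Proposition 4

A bidder's menu does not depend on her report, contains the empty option, and has nonnegative prices. So the mechanism is truthful and normalized. For feasibility and welfare, take reports $b\ne0$.

*Some bidder $i$ buys out.* Let $B=\max_{x_i\in P_i}\langle b_i,x_i\rangle$, so that $B>n^3\sigma_i$. For $j\ne i$, Lemma 2(b) gives $\|b_j\|_1=O(\sigma_i)=O(B/n^3)$ and $\sigma_j=\Omega(B)$. Every nonempty option of $j$ costs $\Omega(\delta B/n)$, so she takes the empty one. The allocation is feasible, and its welfare is $B\ge(1-O(n^{-3}))W(b)$.

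*Nobody buys out.* Then all $\sigma_i$ are positive and all reports are moderate. Put $s=L^{-5}$. Suppose that $i$ takes the ordinary option $y$ and that $y_\ell>0$. Let $z'$ be $b_i$ with entry $\ell$ multiplied by $1+s$. By Lemma 3(b) and (7),
$$(s-2\delta)\,b_{i\ell}y_\ell\le U(z')-U(b_i)\le s\,c_{i\ell}(z',\bar b_{-i})/\sigma_i^\kappa .$$
By Lemma 2(a), $c_{i\ell}(z',\bar b_{-i})\le(1+O(L^{-2}))\,c_{i\ell}(\bar b)$. Since $(b_{i\ell}/\sigma_i)^\kappa\le n^{4\kappa}$, we get
$$y_\ell\le(1+O(L^{-2}))\,x^*_{i\ell}(\bar b).$$
The whole allocation is thus at most $(1-1/L)(1+O(L^{-2}))\,x^*(\bar b)$. It is feasible by Lemma 2(b).

For welfare, let $Y_i=\langle b_i,y\rangle$, with $Y_i=0$ if $i$ takes the empty option. In the first case, Lemma 3(b) gives $U(b_i)-U((1-s)b_i)\le(s+\delta)Y_i$. In the second, this difference is at most $U(b_i)\le\rho_i$ by Lemma 3(a). Applying (7) at $(1-s)b_i$ and Lemma 2(a), we have in both cases
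$$(s+\delta)Y_i+\rho_i\ge(1-O(L^{-2}))\,s\,c_i(\bar b)/\sigma_i^\kappa .$$
Sum over $i$, using $\sigma_i\le G(\bar b)^{1/p}$, $\sum_ic_i=G$ and $\delta/s=L^{-5}$. This gives
$$\sum_iY_i\ge(1-O(L^{-2}))\,G(\bar b)^{1/p}\ge(1-O(L^{-2}))\,W(b).$$
The welfare is at least $(1-1/L)\sum_iY_i$. ∎
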